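\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Gradient Flow at Nonsmooth Saddle Points:\\ Linearization, Stable Manifolds, and Genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient flow (DGF) models first-order optimization over a network. Swenson, Murray, Poor and Kar proved a stable-manifold theorem for DGF at saddle points where the agents' objectives are $C^2$, their Hessians have continuous eigenvectors, and the Hessian of the sum is invertible. This paper has two main results. The first is a stable-manifold theorem at saddle points where the objectives need not be differentiable. For $C^2$ objectives it applies at every critical point. The second shows that its hypotheses are generic: if each objective is a $C^2$ function plus a weakly convex subanalytic function, then after almost every linear perturbation, every critical point is a strict local minimizer or has a Lipschitz local stable manifold of positive codimension. As a consequence, arbitrarily small and rare random displacements of a single agent make bounded trajectories of such problems converge to local minimizers almost surely.
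\end{abstract}

\section{Introduction}

Consider $N\ge1$ agents who cooperate to minimize
\begin{equation}
f(x)=\sum_{n=1}^N f_n(x),\qquad x\in\R^d,
\end{equation}
where agent $n$ knows only the locally Lipschitz function $f_n$. Under distributed gradient flow (DGF), each agent descends its own objective while being pulled towards its neighbors.

Swenson, Murray, Poor and Kar \cite{SMPK} showed that, near a saddle point $x^*$ of $f$, the states from which DGF converges to $x^*$ form a manifold of positive codimension \cite[Theorem 5]{SMPK}. They assume that each $f_n$ is $C^2$ near $x^*$, that the eigenvectors of each $\nabla^2f_n$ are continuous at $x^*$, and that $\nabla^2f(x^*)$ is invertible. They identify the need to linearize as the obstacle to removing smoothness. The restriction matters in applications, because regularizers such as the $\ell_1$ and nuclear norms are chosen in order to place critical points where the objective is not differentiable.

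Our first contribution is a stable-manifold theorem at such points (Theorem \ref{thm:main}). Although the vector field is discontinuous, we show that the \emph{time-one map} of the flow can be linearized. There are two difficulties. A nonsmooth flow merges distinct trajectories in finite time, and one must show that this does not erase the unstable directions. Also, agents with different objectives need never arrive together on the manifold along which $f$ is smooth, so one cannot restrict the dynamics to that manifold.

Our second contribution is that the hypotheses hold at all critical points of almost every problem in a large nonsmooth class (Theorem \ref{thm:generic}). To our knowledge, the resulting statement is new even for $N=1$, where DGF is the usual subgradient flow.

\subsection{Setup and Main Results}

Let $\partial$ denote the Clarke generalized gradient \cite{Clarke}. A point $x^*$ is \emph{critical} if $0\in\partial f(x^*)$. With $\Omega_n$ the set of neighbors of agent $n$, DGF is the differential inclusion
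\begin{equation}\label{eq:DGF}
\dot\vx_n(t)\in\beta_t\sum_{\ell\in\Omega_n}\big(\vx_\ell(t)-\vx_n(t)\big)-\alpha_t\,\partial f_n(\vx_n(t)).
\end{equation}
Solutions are locally absolutely continuous and satisfy \eqref{eq:DGF} almost everywhere. The network and the decay rates are those of \cite{SMPK}.

\begin{assumption}\label{a:graph}
The communication graph is connected, undirected and unweighted.
\end{assumption}

\begin{assumption}\label{a:weights}
The weights are positive and continuous, with $\alpha_t=\Theta(t^{-\tau_\alpha})$, $\beta_t=\Theta(t^{-\tau_\beta})$ and $0\le\tau_\beta<\tau_\alpha\le1$.
\end{assumption}

For nonsmooth objectives only, we add a condition that holds whenever $\alpha_t/\beta_t$ is monotone.

\begin{assumption}\label{a:BV}
The function $t\mapsto\alpha_t/\beta_t$ has finite total variation.
\end{assumption}

Let $M=Nd$ and $Q=L\otimes I_d$, where $L$ is the graph Laplacian. Then $\C=\ker Q$ is the consensus subspace. For $x=(x_1,\dots,x_N)\in\R^M$ and $\gamma>0$, put
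\[
h(x)=\sum_n f_n(x_n),\qquad F_\gamma(x)=h(x)+\frac\gamma2\,x^\top Qx .
\]
Fix a critical point $x^*$ and write $\tilde x=(x^*,\dots,x^*)$. Three local conditions will replace smoothness.

\begin{assumption}[Weak convexity]\label{a:wc}
For some $\rho>0$, each $f_n+\frac\rho2\|\cdot\|^2$ is convex near $x^*$.
\end{assumption}

\begin{assumption}[Generalized Hessian]\label{a:hess}
There are a subspace $\calT\subset\C$, with orthogonal projector $P$, and a symmetric matrix $B=PBP$ such that
\[
\|(I-P)(x'-x)\|+\|P(p'-p)-B(x'-x)\|=o\big(\|x'-x\|+\|p'-p\|\big)
\]
as $\gamma\to\infty$, $x,x'\to\tilde x$ and $p,p'\to0$, subject to $p\in\partial F_\gamma(x)$ and $p'\in\partial F_\gamma(x')$.
\end{assumption}

In words, the penalized objective has curvature $B$ along $\calT$ and infinite curvature across $\calT$. The infinite curvature may come from a kink or from the penalty.

\begin{assumption}[Lipschitz derivatives along $\calT$]\label{a:fields}
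For each $(w,\dots,w)\in\calT$ there are a Lipschitz vector field $X$ and Lipschitz functions $Y_1,\dots,Y_N$, defined near $x^*$, such that $X(x^*)=w$ and
\[
\ip{\nu}{X(x)}=Y_n(x)\qquad\text{for all }\nu\in\partial f_n(x).
\]
\end{assumption}

This allows kinks, provided that $X$ runs along them. The assumption cannot be omitted (Example \ref{ex:trap}). For $\ell_1$ regularization, all three conditions follow from an explicit test (Example \ref{ex:l1}).

\begin{definition}
Let $E^u$ be the span of the eigenvectors of $B$ with negative eigenvalues, and let $E^s=(E^u)^\perp\subset\R^M$. The \emph{index} of $x^*$ is $q=\dim E^u$. The point $x^*$ is \emph{regular} if $B$ is invertible on $\calT$.
\end{definition}

For $C^2$ objectives, $q$ counts the negative eigenvalues of $\nabla^2f(x^*)$, and regularity means that this matrix is invertible (Section \ref{sec:smooth}).

\begin{theorem}[Nonsmooth Stable-Manifold Theorem]\label{thm:main}
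Let Assumptions \ref{a:graph}--\ref{a:fields} hold at a critical point $x^*$ of index $q$, and let $\e>0$. There are open balls $\calN'\subset\calN$ centered at $\tilde x$ and a time $T$ with the following property. For each $t_0\ge T$ there is an $\e$-Lipschitz map $\psi_{t_0}:E^s\to E^u$ such that the $(Nd-q)$-dimensional manifold
\[
\calS_{t_0}=\{\tilde x+\xi+\psi_{t_0}(\xi):\xi\in E^s\}
\]
satisfies:
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq:DGF} that stays in $\calN$ for all $t\ge t_0$ has $\vx(t_0)\in\calS_{t_0}$.
\item[(ii)] If $x^*$ is regular, then $\calS_{t_0}\cap\calN'\neq\emptyset$, and every solution with $\vx(t_0)\in\calS_{t_0}\cap\calN'$ stays in $\calN$ and converges to $\tilde x$.
\end{enumerate}
If each $f_n$ is $C^2$ near $x^*$, then Assumptions \ref{a:wc}--\ref{a:fields} hold automatically, Assumption \ref{a:BV} may be omitted, and $\psi_{t_0}$ is $C^1$.
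\end{theorem}

Like the construction in \cite[Sec.~IV]{SMPK}, the theorem concerns late initial times and solutions near $\tilde x$. Its last sentence recovers that construction without the eigenvector hypothesis, and extends part (i) to singular Hessians.

The next theorem shows that the nonsmooth hypotheses are typical. For $v=(v_1,\dots,v_N)\in\R^M$, write $f_n^v=f_n-\ip{v_n}{\cdot}$ and $f^v=\sum_nf_n^v$.

\begin{theorem}[Genericity]\label{thm:generic}
Let Assumption \ref{a:graph} hold. Suppose $f_n=g_n+\phi_n$, where $g_n\in C^2(\R^d)$ and $\phi_n:\R^d\to\R$ is subanalytic and weakly convex near every point. Then for almost every $v\in\R^M$, every critical point of $f^v$ satisfies Assumptions \ref{a:wc}--\ref{a:fields} for the functions $f_n^v$, and is regular and isolated. It is a strict local minimizer if $q=0$, and is not a local minimizer if $q\ge1$.
\end{theorem}

The class contains every $\phi_n$ obtained by composing a finite convex semialgebraic function with an analytic map. This covers the $\ell_1$, group and nuclear norms, maxima of finitely many analytic functions, and $\ell_1$ or hinge losses of analytic models. Different agents may have different nonsmooth terms. The perturbation does not in general move critical points off the kinks: the saddle point of $|y|-u^2$ stays on $\{y=0\}$ under all small linear perturbations.

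We finish with two global consequences.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{a:graph}--\ref{a:weights} hold, and fix any initial time $t_0$.
\begin{enumerate}
\item[(i)] Suppose each $f_n$ is $C^2$. The initial states from which the agents converge to a common critical point at which $\nabla^2f$ has a negative eigenvalue form a Lebesgue null set.
\item[(ii)] Suppose Assumption \ref{a:BV} holds, and let $f_n$ and $v$ be as in Theorem \ref{thm:generic}. Choose times $t_0<t_1<t_2<\cdots$ at which $\int_{t_0}^t\alpha_s\,ds$ is an integer, and numbers $\delta_k>0$ with $\sum_k\delta_k\beta_{t_k}/\alpha_{t_k}<\infty$. Run DGF for the functions $f_n^v$, and at time $t_k$, $k\ge1$, add $\omega_k$ to the state of agent $1$. Here the $\omega_k$ are independent random vectors with densities, and $\|\omega_k\|\le\delta_k$. Then from every initial state, with probability one, either the trajectory is unbounded or all agents converge to the same strict local minimizer of $f^v$.
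\end{enumerate}
\end{theorem}

Part (i) contains \cite[Theorem 6]{SMPK} and allows continua of saddle points. In part (ii), the $\delta_k$ may decay and the $t_k$ may grow as fast as one likes. The displacements guard against trajectories merging far from the saddle point, which no local hypothesis can prevent (Example \ref{ex:far}).

\medskip\noindent\textbf{Organization.} Section \ref{sec:setup} rewrites DGF as a penalized subgradient flow. Section \ref{sec:lin} linearizes its time-one map. Section \ref{sec:manifold} proves Theorem \ref{thm:main} and gives examples. Section \ref{sec:generic} proves Theorems \ref{thm:generic} and \ref{thm:global}, and Section \ref{sec:concl} concludes.

\subsection{Literature Review}

The closest work is \cite{SMPK}, together with its stochastic companion \cite{SMPK2}. Both require smoothness near the saddle point. Second-order guarantees for smooth distributed methods with constant steps appear in \cite{DSK}. For nonsmooth decentralized methods, \cite{ZXL} proves convergence to first-order critical points.

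In centralized smooth optimization, saddle avoidance is usually derived from the center-stable manifold theorem \cite{Lee}. The covering argument for nonisolated saddles is from \cite{PP}. Mu\c{s}at and Boumal \cite{MB} prove a center-stable set theorem for sequences of maps that share a fixed point and are Lipschitz-close to linear maps. Qiu et al.\ \cite{QMMZ} develop a pathwise Lyapunov--Perron method for stochastic recursions. Our passage from maps to manifolds is of the same classical kind, and follows Irwin's sequence-space argument \cite{Irwin}. The new step is to prove Lipschitz closeness for a discontinuous flow.

Davis and Drusvyatskiy \cite{DD} introduced active strict saddles of weakly convex functions. They showed that proximal methods avoid these points because the proximal map is smooth near them. We borrow the idea of differentiating the proximal map, but Example \ref{ex:trap} shows that this alone does not control the flow. Stochastic subgradient methods avoid active strict saddles under further geometric conditions and persistent noise \cite{DDJ,BHS}. These results are centralized and do not construct stable manifolds for subgradient flow.

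Assumption \ref{a:hess} is a version, uniform in the penalty, of the strict proto-differentiability studied by Poliquin and Rockafellar \cite{PR}. Genericity under linear perturbations follows the approach of \cite{DIL,DD}. We obtain Assumption \ref{a:fields} from the Lipschitz stratifications of Mostowski \cite{Most} and Parusi\'nski \cite{Par}. Lai and Song \cite{LS} have used such stratifications to study the convergence of subgradient sequences.

\subsection{Notation}

Norms are Euclidean or operator norms, and $\mathbb B_r$ is the open ball of radius $r$ about $0$. Total variation on an interval $I$ is written $\Var_I$. We put $\Delta^\perp=(I-P)\Delta$. The positive constants $c,C$ may change from line to line. They never depend on $\gamma$, on time, or on the small parameters $\e,\delta,\sigma,\theta$. We often use the bounds $\|x_n-x_\ell\|\le C\|Qx\|$ and $x^\top Qx\le C\|Qx\|^2$.

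\section{Generalized Setup: Penalized Subgradient Flow}\label{sec:setup}

\subsection{Time Change and Localization}\label{sec:local}

Take $\int\alpha_t\,dt$ as the new time, again denoted by $t$. Then \eqref{eq:DGF} becomes
\begin{equation}\label{eq:flow}
\dot\vx(t)\in-\partial F_{\gamma_t}(\vx(t)),
\end{equation}
where $\gamma$ is the ratio $\beta/\alpha$ read in the new clock. Since $\tau_\alpha\le1$, a unit of new time multiplies the old time by a bounded factor. Hence, for large $t$,
\begin{equation}\label{eq:doubling}
\gamma_t\to\infty,\qquad c\gamma_t\le\gamma_s\le C\gamma_t\quad(t\le s\le t+1).
\end{equation}
Under Assumption \ref{a:BV} we also have $\Var_{[t,\infty)}(1/\gamma)\to0$.

For local statements we may assume that $h+\frac\rho2\|\cdot\|^2$ is convex and Lipschitz on all of $\R^M$. Indeed, if a convex function $\varphi$ is $K$-Lipschitz on a closed ball $D$, then $x\mapsto\min_{y\in D}\{\varphi(y)+K\|x-y\|\}$ is a convex Lipschitz extension, and we apply this to each $f_n+\frac\rho2\|\cdot\|^2$. This convention is in force through the proof of Theorem \ref{thm:main}. It gives
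\begin{equation}\label{eq:hypo}
\ip{p'-p}{x'-x}\ge-\rho\|x'-x\|^2\qquad\big(p\in\partial F_\gamma(x),\ p'\in\partial F_\gamma(x')\big).
\end{equation}
Solutions of \eqref{eq:flow} exist for all later times, and by \eqref{eq:hypo} any two satisfy
\begin{equation}\label{eq:gronwall}
\|\vx'(s)-\vx(s)\|\le e^{\rho(s-t)}\|\vx'(t)-\vx(t)\|\qquad(s\ge t).
\end{equation}
In particular they are unique. Under Assumption \ref{a:BV}, the chain rule for convex functions \cite[Lemme 3.3]{Brezis} and an integration by parts give
\begin{equation}\label{eq:energy}
\int_a^b\|\dot\vx\|^2ds=F_{\gamma_a}(\vx(a))-F_{\gamma_b}(\vx(b))+\frac12\int_a^b\vx^\top Q\vx\;d\gamma_s .
\end{equation}

\subsection{Proximal Maps}\label{sec:prox}

Let $F_\infty$ equal $h$ on $\C$ and $+\infty$ elsewhere, so that $\partial F_\infty=\partial h+\C^\perp$ on $\C$. By the convex sum rule, $x^*$ is critical for $f$ exactly when $0\in\partial F_\infty(\tilde x)$.

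For fixed $\bar x\in\C$ and $\bar p\in\partial F_\infty(\bar x)$, there is a constant $C$ such that
\begin{equation}\label{eq:compare}
\ip{p-\bar p}{x-\bar x}\ge-\rho\|x-\bar x\|^2-C/\gamma\qquad\big(p\in\partial F_\gamma(x)\big).
\end{equation}
To see this, write $\bar p=\bar\nu+b$ with $\bar\nu\in\partial h(\bar x)$ and $b\in\C^\perp$. Then use weak convexity of $h$ and the bound $\gamma x^\top Qx-\ip bx\ge-C/\gamma$.

Fix $0<\lambda\le1/(2\rho)$. For $0<\gamma\le\infty$, the function $\lambda F_\gamma+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex. Let $J_\gamma$ be the gradient of its convex conjugate. This map is defined on $\R^M$, is $2$-Lipschitz, and satisfies
\begin{equation}\label{eq:minty}
p\in\partial F_\gamma(x)\iff x=J_\gamma(x+\lambda p).
\end{equation}
Applying \eqref{eq:compare} with $x=J_\gamma(z)$ and $\bar x=J_\infty(z)$ gives $(\lambda^{-1}-\rho)\|x-\bar x\|^2\le C/\gamma$. Thus $J_\gamma\to J_\infty$ pointwise.

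\subsection{Smooth Objectives as a Special Case}\label{sec:smooth}

Suppose each $f_n$ is $C^2$ near $x^*$. Take $\calT=\C$ and $B=P\nabla^2h(\tilde x)P$. On $\C$, this matrix has the eigenvalues of $\nabla^2f(x^*)/N$. Assumption \ref{a:wc} is clear, and Assumption \ref{a:fields} holds with constant vector fields. With $\Delta=x'-x$, we have
\[
p'-p=\nabla^2h(\tilde x)\Delta+\gamma Q\Delta+o(\|\Delta\|).
\]
It follows that $\|\Delta^\perp\|\le C(\|\Delta\|+\|p'-p\|)/\gamma$. Applying $P$ to the same identity then gives Assumption \ref{a:hess}.

\section{Linearization of the Flow}\label{sec:lin}

Translate so that $\tilde x=0$. This leaves the form of \eqref{eq:flow} unchanged, because $Q\tilde x=0$. Let $\Psi_t(x)$ be the value at time $t+1$ of the solution with $\vx(t)=x$. This section proves the following result.

\begin{theorem}\label{thm:lin}
Under the hypotheses of Theorem \ref{thm:main}, let $\Lambda=e^{-B}P$. Then $\Psi_t(0)\to0$, and
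\[
\Psi_t(x')-\Psi_t(x)=\Lambda(x'-x)+o(\|x'-x\|)\qquad\text{as }t\to\infty,\ x,x'\to0 .
\]
\end{theorem}

Lemma \ref{lem:prox} linearizes the proximal maps. Lemmas \ref{lem:force} and \ref{lem:pair} turn this into inequalities for pairs of slowly moving solutions. Lemma \ref{lem:slow} shows that solutions near $0$ move slowly most of the time.

\subsection{Intermediate Results}

Decrease $\lambda$ so that $\lambda\|B\|\le\frac12$, and put $A=(I+\lambda B)^{-1}P$.

\begin{lemma}\label{lem:prox}
For every $\sigma>0$ there is an open ball $U$ about $0$ on which $J_\gamma-A$ is $\sigma$-Lipschitz for all large $\gamma$. Moreover, if $q\ge1$ then $x^*$ is not a local minimizer of $f$, and if $x^*$ is regular with $q=0$ then it is a strict local minimizer.
\end{lemma}

\begin{proof}
Let $x=J_\gamma(z)$ and $p=(z-x)/\lambda$, and define $x',p'$ from $z'$ in the same way. Since $J_\gamma(0)\to J_\infty(0)=0$, these four vectors tend to $0$ as $z,z'\to0$ and $\gamma\to\infty$. With $\Delta=x'-x$, we have $\|\Delta\|+\|p'-p\|\le C\|z'-z\|$. Assumption \ref{a:hess} therefore gives
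\[
\Delta^\perp=o(\|z'-z\|),\qquad P(z'-z)=(I+\lambda B)P\Delta+o(\|z'-z\|).
\]
Hence $\Delta=A(z'-z)+o(\|z'-z\|)$, which is the first claim.

Letting $\gamma\to\infty$ shows that $DJ_\infty(0)=A$. The envelope $m(z)=\min_x\{F_\infty(x)+\|x-z\|^2/(2\lambda)\}$ has gradient $(z-J_\infty(z))/\lambda$, so
\[
m(z)=h(0)+\tfrac1{2\lambda}z^\top(I-A)z+o(\|z\|^2).
\]
The form $I-A$ is negative definite on $E^u$. It is positive definite on $\R^M$ if $x^*$ is regular and $q=0$. The remaining claims follow from $h(J_\infty(z))\le m(z)\le h(z)$ for $z\in\C$.
\end{proof}

The identity $DJ_\infty(0)=A$ also shows that $f$ determines $\calT$ and $B$. We next extract a single-valued part of the set-valued vector field.

\begin{lemma}\label{lem:force}
On a neighborhood of $0$ that does not depend on $\gamma$, there are a Lipschitz matrix function $\Pi$ with $\Pi(0)=P$ and maps $\Phi_\gamma$ such that, for all $p\in\partial F_\gamma(x)$ and $p'\in\partial F_\gamma(x')$,
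\begin{gather}
\Pi(x)p=\Phi_\gamma(x),\label{eq:force}\\
\|\Phi_\gamma(x')-\Phi_\gamma(x)\|\le C\big(1+\|p\|+\|p'\|\big)\|x'-x\|.\label{eq:forceLip}
\end{gather}
\end{lemma}

\begin{proof}
Let $(e_i)$ be an orthonormal basis of $\calT$, and let $X^i,Y_n^i$ be given by Assumption \ref{a:fields} for $e_i$. For $p=(p_1,\dots,p_N)$ define
\[
\Pi(x)p=\sum_ie_i\sum_n\ip{X^i(x_n)}{p_n}.
\]
Then $\Pi$ is Lipschitz and $\Pi(0)=P$. If $p\in\partial h(x)+\gamma Qx$, the coefficient of $e_i$ equals
\[
\sum_nY_n^i(x_n)+\gamma\sum_{\text{edges }\{n,\ell\}}\ip{X^i(x_n)-X^i(x_\ell)}{x_n-x_\ell}.
\]
This depends only on $x$ and $\gamma$, and defines $\Phi_\gamma$. In each edge term, both factors are Lipschitz in $x$ and bounded by $C\|Qx\|$. So the left side of \eqref{eq:forceLip} is at most $C(1+\gamma\|Qx\|+\gamma\|Qx'\|)\|x'-x\|$. Finally, $\gamma\|Qx\|\le\|p\|+C$ because $\partial h$ is locally bounded, and likewise for $x'$.
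\end{proof}

Assumption \ref{a:hess} says little about a pair of points for which $\|p'-p\|$ is much larger than $\|x'-x\|$, and such pairs occur at kinks. The next lemma removes $p'-p$ from the error terms.

\begin{lemma}\label{lem:pair}
For every $\e>0$ there is $\delta>0$ with the following property. Suppose $\gamma\ge1/\delta$, $p\in\partial F_\gamma(x)$, $p'\in\partial F_\gamma(x')$, and $x,x',p,p'$ have norm at most $\delta$. Then $\Delta=x'-x$ satisfies
\begin{gather}
\ip{p'-p}{\Delta}\ge\e^{-1}\|\Delta^\perp\|^2-C\|\Delta\|^2,\label{eq:normal}\\
\|\Phi_\gamma(x')-\Phi_\gamma(x)-B\Delta\|\le\e\|\Delta\|+C\|\Delta^\perp\|.\label{eq:tangent}
\end{gather}
\end{lemma}

\begin{proof}
Take $\sigma\in(0,1)$ and $U$ as in Lemma \ref{lem:prox}. For small $\delta$, the points
\[
z=x+\lambda p,\qquad z'=x'+\lambda p',\qquad z''=z+(I+\lambda B)P\Delta
\]
lie in $U$, and $J_\gamma-A$ is $\sigma$-Lipschitz there.

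There is a symmetric matrix $\bar A\succeq0$ with $\|\bar A-A\|\le\sigma$ and $\Delta=\bar A(z'-z)$. Indeed, $J_\gamma$ is the gradient of a convex function. We may mollify it, average the Jacobian over the segment $[z,z']$, and take a subsequential limit of these averages. Since $A\Delta^\perp=0$, the Cauchy--Schwarz inequality for $\bar A$ gives
\[
\|\Delta^\perp\|^4=\ip{\Delta^\perp}{\bar A(z'-z)}^2\le\sigma\|\Delta^\perp\|^2\,\ip{z'-z}{\Delta}.
\]
As $\ip{z'-z}{\Delta}\ge0$, we obtain $\|\Delta^\perp\|^2\le\sigma(\|\Delta\|^2+\lambda\ip{p'-p}{\Delta})$. This proves \eqref{eq:normal} with $C=1/\lambda$, once $\sigma\lambda\le\e$.

For \eqref{eq:tangent}, let $x''=J_\gamma(z'')$ and $p''=(z''-x'')/\lambda\in\partial F_\gamma(x'')$. Because $A(z''-z)=P\Delta$,
\[
\|x''-x-P\Delta\|\le2\sigma\|\Delta\|,\qquad\|p''-p-B\Delta\|\le2\sigma\|\Delta\|/\lambda .
\]
In particular $x''$ and $p''$ are $O(\delta)$. By \eqref{eq:force} and $PB=B$,
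\[
\Phi_\gamma(x'')-\Phi_\gamma(x)=\Pi(x'')(p''-p)+\big(\Pi(x'')-\Pi(x)\big)p=B\Delta+O\big((\sigma+\delta)\|\Delta\|\big).
\]
By \eqref{eq:forceLip},
\[
\|\Phi_\gamma(x')-\Phi_\gamma(x'')\|\le C\|x'-x''\|\le C\big(\|\Delta^\perp\|+2\sigma\|\Delta\|\big).
\]
Add these estimates, and choose first $\sigma$ and then $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:slow}
For large $t$, every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:stay}
\sup_{t\le s\le t+1}\|\vx(s)\|^2\le C\big(\|\vx(t)\|^2+1/\gamma_t\big).
\end{equation}
Under Assumption \ref{a:BV}, the solution with $\vx(t)=x$ also satisfies $\int_t^{t+1}\|\dot\vx\|\,ds\to0$ as $t\to\infty$ and $x\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:compare} with $\bar x=\bar p=0$, we have $\frac12\frac{d}{ds}\|\vx\|^2\le\rho\|\vx\|^2+C/\gamma_s$. Together with \eqref{eq:doubling}, this gives \eqref{eq:stay}.

For $\|x\|\le1$, the subgradients of $h$ along the solution are therefore bounded on $[t,t+1]$. Since $Q$ is positive definite on $\C^\perp$,
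\begin{equation}\label{eq:consensus}
\tfrac{d}{ds}\|Q\vx\|\le-c\gamma_t\|Q\vx\|+C .
\end{equation}
Hence $\gamma_s\|Q\vx(s)\|$ and $\|\dot\vx(s)\|$ are both at most $C+C\gamma_t\|x\|e^{-c\gamma_t(s-t)}$. The integral of $\|\dot\vx\|$ over $[t,t+\gamma_t^{-1/2}]$ is thus at most $C\gamma_t^{-1/2}+C\|x\|$.

On the remaining interval $I=[t+\gamma_t^{-1/2},t+1]$, the same bound gives $\vx^\top Q\vx\le C/\gamma_s^2$. By \eqref{eq:energy},
\[
\int_I\|\dot\vx\|^2ds\le2\sup_I|h(\vx)-h(0)|+C/\gamma_t+C\Var_I(1/\gamma).
\]
The right side tends to $0$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}

The claim $\Psi_t(0)\to0$ follows from \eqref{eq:stay}. Let $\vx,\vx'$ be the solutions starting from $x\ne x'$ at time $t$, and put
\[
\Delta=\vx'-\vx,\qquad p=-\dot\vx,\qquad p'=-\dot\vx',\qquad D=\|x'-x\|.
\]
Integrals are over $[t,t+1]$, and $o(\cdot)$ refers to the limit $t\to\infty$, $x,x'\to0$. By \eqref{eq:stay}, both solutions tend to $0$ uniformly on this interval. By \eqref{eq:gronwall}, $\|\Delta\|\le e^\rho D$ there.

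\smallskip\noindent 1. (\emph{Normal component, on average}) Fix $\e>0$, and take $\delta$ from Lemma \ref{lem:pair}. Let $\mathcal B$ be the set of times in $[t,t+1]$ at which $\|p\|+\|p'\|>\delta$. Lemma \ref{lem:slow} and Markov's inequality give
\begin{equation}\label{eq:bad}
\int\big(\|p\|+\|p'\|\big)=o(1),\qquad|\mathcal B|=o(1).
\end{equation}
We have $\frac12\frac d{ds}\|\Delta\|^2=-\ip{p'-p}{\Delta}$. Integrate this identity, using \eqref{eq:normal} off $\mathcal B$ and \eqref{eq:hypo} on $\mathcal B$. The result is $\int_{\mathcal B^c}\|\Delta^\perp\|^2\le C\e D^2$. The set $\mathcal B$ contributes $o(D^2)$, and $\e$ is arbitrary, so
\begin{equation}\label{eq:avg}
\int\|\Delta^\perp\|^2=o(D^2).
\end{equation}

\noindent 2. (\emph{Tangential component}) The function $\eta(s)=\Pi(\vx(s))\Delta(s)$ is absolutely continuous, and $\eta=P\Delta+o(D)$ uniformly. By \eqref{eq:force}, almost everywhere,
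\[
\dot\eta=-\big(\Phi_{\gamma_s}(\vx')-\Phi_{\gamma_s}(\vx)\big)+\big(\Pi(\vx')-\Pi(\vx)\big)p'+\Big(\frac{d}{ds}\Pi(\vx)\Big)\Delta .
\]
The last two terms have norm at most $C(\|p\|+\|p'\|)D$. Estimate the first term by \eqref{eq:tangent} off $\mathcal B$ and by \eqref{eq:forceLip} on $\mathcal B$. With \eqref{eq:bad}, \eqref{eq:avg} and $B\Delta=B\eta+o(D)$, this gives
\[
\int\|\dot\eta+B\eta\|\le C\e D+o(D).
\]
Since $\e$ is arbitrary, variation of constants yields, uniformly in $s\in[t,t+1]$,
\begin{equation}\label{eq:tanflow}
P\Delta(s)=e^{-(s-t)B}P\Delta(t)+o(D).
\end{equation}

\noindent 3. (\emph{Normal component, at the endpoint}) Fix $\theta\in(0,1)$. By \eqref{eq:avg}, some $s\in[t+1-\theta,t+1]$ has $\Delta^\perp(s)=o(D)$. By \eqref{eq:tanflow}, $\|P\Delta(t+1)-P\Delta(s)\|\le C\theta D+o(D)$. Using \eqref{eq:gronwall},
\[
\|\Delta^\perp(t+1)\|^2\le e^{2\rho\theta}\|\Delta(s)\|^2-\|P\Delta(t+1)\|^2\le C\theta D^2+o(D^2).
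\]
As $\theta$ is arbitrary, $\Delta^\perp(t+1)=o(D)$. Together with \eqref{eq:tanflow}, this proves the theorem under Assumption \ref{a:BV}.

\smallskip\noindent 4. (\emph{Smooth case, without Assumption \ref{a:BV}}) Here $\dot\Delta=-(H(s)+\gamma_sQ)\Delta$, where $H(s)\to\nabla^2h(0)$ uniformly by \eqref{eq:stay}. Projecting onto $\C^\perp$ and $\C$ gives
\[
\|\Delta^\perp(s)\|\le\big(e^{-c\gamma_t(s-t)}+C/\gamma_t\big)D,\qquad P\dot\Delta=-BP\Delta+O(\|\Delta^\perp\|)+o(D).
\]
These imply $\Delta^\perp(t+1)=o(D)$ and \eqref{eq:tanflow}. \qed

\section{Stable-Manifold Theorem}\label{sec:manifold}

\subsection{Proof of Theorem \ref{thm:main}}

Let $P_s,P_u$ be the orthogonal projectors onto $E^s,E^u$, and let $\Lambda_s,\Lambda_u$ be the restrictions of $\Lambda$ to these spaces. Let $\mu>0$ be the least modulus of a nonzero eigenvalue of $B$, or $\mu=1$ if $B=0$. Then $\|\Lambda_u^{-1}\|\le e^{-\mu}$ and $\|\Lambda_s\|\le1$. If $x^*$ is regular, $\|\Lambda_s\|\le e^{-\mu}$.

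For sequences $y=(y_k)_{k\ge0}$ in $\R^M$, put $\|y\|_a=\sup_ke^{-ak}\|y_k\|$ and
\[
(\calG y)_k=\sum_{j<k}\Lambda_s^{k-1-j}P_sy_j-\sum_{j\ge k}\Lambda_u^{k-1-j}P_uy_j .
\]
Summing geometric series shows that $\calG$ is bounded for $a=\mu/3$ and $a=2\mu/3$. In the regular case it is also bounded for $a=0$, and it preserves sequences that tend to zero. Let $K$ bound these operator norms, and choose $\sigma>0$ with $5K\sigma\le\frac12\min\{1,\e\}$.

\smallskip\noindent 1. (\emph{Cut off}) By Theorem \ref{thm:lin}, there are $r$ and $T$ such that $\Psi_t-\Lambda$ is $\sigma$-Lipschitz on $\mathbb B_{2r}$ for $t\ge T$. Take $r$ so small that the localization did not alter $h$ on $\mathbb B_{2r}$, and let $\calN=\mathbb B_r$. Choose a smooth $\chi:\R^M\to[0,1]$ that equals $1$ on $\mathbb B_r$, has support in $\mathbb B_{2r}$, and satisfies $\|\nabla\chi\|\le2/r$. For $t_0\ge T$ define
\[
R_k(x)=\Psi_{t_0+k}(0)+\chi(x)\big(\Psi_{t_0+k}(x)-\Psi_{t_0+k}(0)-\Lambda x\big).
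\]
Each $R_k$ is $5\sigma$-Lipschitz on $\R^M$, the values $R_k(0)$ are bounded, and $\Lambda+R_k=\Psi_{t_0+k}$ on $\calN$.

\smallskip\noindent 2. (\emph{Construct the manifold}) For $\xi\in E^s$, consider the equation
\begin{equation}\label{eq:LP}
y=(\Lambda_s^k\xi)_k+\calG\big[(R_j(y_j))_j\big].
\end{equation}
The right side is a $\frac12$-contraction in each of the norms above. The corresponding spaces are nested, so they share one fixed point $y^\xi$, and $\|y^\xi-y^{\xi'}\|_a\le2\|\xi-\xi'\|$. Define $\psi_{t_0}(\xi)=P_uy_0^\xi$. By \eqref{eq:LP}, its Lipschitz constant is at most $10K\sigma\le\e$.

Every solution of \eqref{eq:LP} satisfies $y_{k+1}=\Lambda y_k+R_k(y_k)$ and $P_sy_0=\xi$. Conversely, a bounded sequence obeying this recursion solves \eqref{eq:LP} with $\xi=P_sy_0$. To see this, iterate the $E^s$ component forward and the $E^u$ component backward, and note that $\Lambda_u^{-j}P_uy_j\to0$. If a solution of \eqref{eq:flow} stays in $\calN$, then $y_k=\vx(t_0+k)$ is such a sequence. This proves (i).

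\smallskip\noindent 3. (\emph{Regular points}) Using $a=0$ gives
\[
\sup_k\|y_k^\xi\|\le2\|\xi\|+2K\sup_{t\ge T}\|\Psi_t(0)\|.
\]
Since $R_k(0)\to0$, the contraction preserves the closed subspace of sequences tending to zero. Hence $y_k^\xi\to0$.

Let $\calN'=\mathbb B_{r'}$, and increase $T$ so that the last term in the display is less than $r'$. Then $y_0^0\in\calS_{t_0}\cap\calN'$. Every point of $\calS_{t_0}\cap\calN'$ has the form $y_0^\xi$ with $\|\xi\|<r'$, so $\sup_k\|y_k^\xi\|<3r'$. If $3r'\le r$, the $y_k^\xi$ are the values at times $t_0+k$ of the solution starting from that point. By \eqref{eq:stay}, for $r'$ small and $T$ large, this solution stays in $\calN$ and tends to $0$. This proves (ii).

\smallskip\noindent 4. (\emph{Smoothness}) In the $C^2$ case, \eqref{eq:stay} shows that $\Psi_t$ is $C^1$ on $\mathbb B_{2r}$ for small $r$ and large $t$. So each $R_j$ is $C^1$. For $\zeta\in E^s$, let $W_\xi\zeta$ be the solution of
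\[
w=(\Lambda_s^k\zeta)_k+\calG\big[(DR_j(y_j^\xi)w_j)_j\big].
\]
The same contraction estimate gives $\|W_\xi\zeta\|_{\mu/3}\le2\|\zeta\|$. The remainder
\[
R_j(y_j^{\xi+\zeta})-R_j(y_j^\xi)-DR_j(y_j^\xi)(y_j^{\xi+\zeta}-y_j^\xi)
\]
is $o(\|\zeta\|)$ for each fixed $j$, and is at most $Ce^{\mu j/3}\|\zeta\|$ for all $j$. It is therefore $o(\|\zeta\|)$ in the norm $\|\cdot\|_{2\mu/3}$. Subtracting the fixed-point equations gives $\|y^{\xi+\zeta}-y^\xi-W_\xi\zeta\|_{2\mu/3}=o(\|\zeta\|)$. The same argument, applied to $(DR_j(y_j^{\xi'})-DR_j(y_j^\xi))(W_\xi\zeta)_j$ as $\xi'\to\xi$, shows that $W_\xi\zeta$ is continuous in $\xi$. Hence $\psi_{t_0}$ is $C^1$. \qed

\subsection{Examples}

\begin{example}[$\ell_1$ regularization]\label{ex:l1}
Let $f_n=g_n+\kappa_n\|\cdot\|_1$ with $g_n\in C^2$ and $\kappa_n>0$, and put $g(x)=\sum_ng_n(x_n)$. Let $x^*$ be critical. Suppose that, for each $i$ with $x_i^*=0$, the number $\sum_n\partial_ig_n(x^*)$ is none of the $2^N$ sums $\sum_n\pm\kappa_n$. Let $\calT$ consist of the consensus vectors supported on the support of $x^*$, and let $B=P\nabla^2g(\tilde x)P$. Then Assumptions \ref{a:wc}--\ref{a:fields} hold.

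Only Assumption \ref{a:hess} needs an argument, since constant fields serve for Assumption \ref{a:fields}. Write $p=\nabla g(x)+(\kappa_ns_n)_n+\gamma Qx$ with $s_n\in\partial\|\cdot\|_1(x_n)$, and let $(x,p)$ be near $(\tilde x,0)$. For $i$ outside the support, summing over agents shows that some agent $n(i)$ has $|s_{n(i),i}|\le1-c$, and hence $x_{n(i),i}=0$. For a second pair $(x',p')$ and $\Delta=x'-x$, monotonicity in each coordinate then gives
\[
\gamma\Delta^\top Q\Delta+c\sum_{i:\,x_i^*=0}|\Delta_{n(i),i}|\le\big(\|p'-p\|+C\|\Delta\|\big)\|\Delta\|.
\]
The equations $Q\Delta=0$ and $\Delta_{n(i),i}=0$ define $\calT$, so $\Delta^\perp=o(\|\Delta\|+\|p'-p\|)$. The rest of the assumption follows from $P(p'-p)=P(\nabla g(x')-\nabla g(x))$.

The test allows $|\partial_ig_n(x^*)|>\kappa_n$ for some agent $n$ and some $i$ outside the support. In that case the agents' $i$th coordinates cannot all rest at zero near $\tilde x$.
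\end{example}

\begin{example}[Necessity of Assumption \ref{a:fields}]\label{ex:trap}
Let $d=2$, and give every agent the function
\[
f_n(u,y)=|y|+y^2|u|-\tfrac12u^2 .
\]
It is a maximum of four polynomials, so it is locally weakly convex. The origin is an active strict saddle in the sense of \cite{DD}. If $p\in\partial F_\gamma(x)$ and $\|p\|<1$, then all $y_n$ vanish, as one sees from an agent with largest $|y_n|$. The $u$ components of $p$ then equal $(\gamma L-I)u$. So Assumption \ref{a:hess} holds, with $\calT$ the consensus line in the $u$ direction and $B=-P$. The origin is regular and has index $1$.

Nevertheless, conclusion (i) of Theorem \ref{thm:main} fails. For small $a>0$, start \eqref{eq:flow} at any time with $a<y_n<2a$ and $|u_n|<a^3/100$ for all $n$. The minimum of the $y_n$ falls at speed at most $2$, so it exceeds $a/2$ for a time $a/4$. During this time, $U=\max_n|u_n|$ satisfies $\dot U\le U-a^2/4\le-a^2/8$ while it is positive. Thus $U$ reaches zero, and it stays there by uniqueness. The quantity $\max_n|y_n|$ falls at speed at least $1$ until it vanishes. So every neighborhood of the saddle point contains an open set of states that reach it without leaving the neighborhood.
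\end{example}

\begin{example}[Merging far from the saddle point]\label{ex:far}
Let $f_n(u,y)=\frac12(y^2-u^2)+\max\{y-1,0\}^2|u|$ for all $n$. Near the origin this is a nondegenerate quadratic saddle. By the argument of Example \ref{ex:trap}, agents that all start sufficiently near $(0,2)$ reach $u_1=\dots=u_N=0$ in finite time. They then converge to the origin. Thus Theorem \ref{thm:global}(i) does not extend to all locally weakly convex objectives. This realizes a possibility raised in \cite[Sec.~I-A]{SMPK}.
\end{example}

\section{Generic Problems and Global Saddle Point Evasion}\label{sec:generic}

\subsection{Intermediate Results}

We call a set or map \emph{definable} if it is globally subanalytic. A continuous subanalytic function restricted to a closed ball is definable. We use the following standard facts \cite{vdDM}. Definability is preserved by first-order constructions. The domain of a definable map can be partitioned into finitely many $C^1$ cells, compatible with finitely many given definable sets, on each of which the map is $C^1$. A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. If all fibers of a definable set over a $k$-dimensional base are infinite, the set has dimension greater than $k$.

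\begin{theorem}[Mostowski \cite{Most}, Parusi\'nski \cite{Par}]\label{thm:strat}
Every compact subanalytic set $\Gamma\subset\R^m$ has a finite partition into subanalytic smooth manifolds, called strata, with the following property. If $b$ is tangent at $a$ to the stratum containing $a$, there is a Lipschitz map $\Xi:\Gamma\to\R^m$ with $\Xi(a)=b$ that is tangent, at every point, to the stratum containing that point.
\end{theorem}

This is the existence theorem for Lipschitz stratifications together with their extension property; see also \cite{NV}. Write $\Gamma^j$ for the closed union of the strata of dimension at most $j$. The extension property says that a bounded Lipschitz field tangent to the strata, given on a set between $\Gamma^{j-1}$ and $\Gamma^j$, extends to such a field on $\Gamma^j$. For the form stated above, start from the field equal to $b$ at $a$ and to $0$ on the strata of lower dimension, and extend repeatedly.

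\subsection{Proof of Theorem \ref{thm:generic}}

It suffices to treat critical points in a fixed open ball $O\subset\R^d$, since countably many balls cover $\R^d$. Let $D$ be a larger closed ball. By the extension formula of Section \ref{sec:local}, we may alter the $\phi_n$ outside $D$ so that they are definable and $\phi_n+\frac\rho2\|\cdot\|^2$ is convex on $\R^d$.

Put $\phi(x)=\sum_n\phi_n(x_n)$, $g(x)=\sum_ng_n(x_n)$ and $\lambda=1/(2\rho)$. In this proof, $J_\gamma$ denotes the map of Section \ref{sec:prox} formed with $\phi$ in place of $h$. It is definable jointly in its argument and $\gamma$. Stratify
\[
\Gamma=\{(x,\phi_1(x),\dots,\phi_N(x)):x\in D\}
\]
as in Theorem \ref{thm:strat}. When $J_\infty(z)=(x,\dots,x)$, write $\Sigma(z)=(x,\phi_1(x),\dots,\phi_N(x))$.

\smallskip\noindent 1. (\emph{Exceptional set}) By Lemma \ref{lem:limit} in the appendix and by cell decomposition, there is a closed null set $Z\subset\R^M$ such that each $z\notin Z$ has two properties.
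\begin{enumerate}
\item[(a)] For some matrix $A$, we have $J_\gamma(z'')-J_\gamma(z')=A(z''-z')+o(\|z''-z'\|)$ as $\gamma\to\infty$ and $z',z''\to z$.
\item[(b)] The map $\Sigma$ is $C^1$ near $z$. If $\Sigma(z)\in\Gamma$, it sends a neighborhood of $z$ into a single stratum.
\end{enumerate}
Letting $\gamma\to\infty$ in (a) gives $A=DJ_\infty(z)$. Since $J_\infty$ is a gradient with values in $\C$, the matrix $A$ is symmetric and its range lies in $\C$.

The map
\[
V(z)=\lambda^{-1}\big(z-J_\infty(z)\big)+\nabla g(J_\infty(z))
\]
is locally Lipschitz on $\R^M$ and $C^1$ off $Z$. Let $Z'$ be the set of $z\notin Z$ at which $DV(z)$ is singular. Then $V(Z)$ is null because $V$ is locally Lipschitz, and $V(Z')$ is null by Sard's theorem.

Fix $v\notin V(Z\cup Z')$, and let $x^*\in O$ be critical for $f^v$. Then $v-\nabla g(\tilde x)\in\partial\phi(\tilde x)+\C^\perp$. By \eqref{eq:minty}, the point
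\[
z=\tilde x+\lambda\big(v-\nabla g(\tilde x)\big)
\]
satisfies $J_\infty(z)=\tilde x$ and $V(z)=v$. Therefore $z\notin Z\cup Z'$. Assumption \ref{a:wc} is immediate, and we verify the other two.

\smallskip\noindent 2. (\emph{Generalized Hessian}) Form $F_\gamma$ from the functions $f_n^v$. If $p\in\partial F_\gamma(x)$, then \eqref{eq:minty} gives
\[
x=J_\gamma\big(x+\lambda(p+v-\nabla g(x))\big).
\]
The argument of $J_\gamma$ tends to $z$ as $(x,p)\to(\tilde x,0)$. Put $H=\nabla^2g(\tilde x)$. For two such pairs and $\Delta=x'-x$, property (a) yields
\begin{equation}\label{eq:generic}
\Delta=A\big(\Delta+\lambda(p'-p)-\lambda H\Delta\big)+o\big(\|\Delta\|+\|p'-p\|\big).
\end{equation}
Let $\calT$ be the range of $A$, and let $A^+$ be the pseudoinverse, so that $A^+A=AA^+=P$. Applying $I-P$ and then $A^+$ to \eqref{eq:generic} gives Assumption \ref{a:hess} with
\[
B=\lambda^{-1}(A^+-P)+PHP .
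\]

\noindent 3. (\emph{Vector fields}) Let $(w,\dots,w)=A\zeta\in\calT$. By (b), the vector $D\Sigma(z)\zeta$ is tangent to the stratum through $\Sigma(z)$, and its first $d$ coordinates are $w$. Extend it to a field $\Xi$ by Theorem \ref{thm:strat}, and write
\[
\Xi\big(x,\phi_1(x),\dots,\phi_N(x)\big)=\big(X(x),\hat Y_1(x),\dots,\hat Y_N(x)\big).
\]
The functions $X$ and $\hat Y_n$ are Lipschitz, because the $\phi_n$ are Lipschitz on $D$. Also $X(x^*)=w$.

Each value of $\Xi$ is the velocity of a $C^1$ curve in a stratum, and hence in $\Gamma$. Therefore $\hat Y_n(x)=\ip{\nabla\phi_n(x)}{X(x)}$ at every $x\in O$ where $\phi_n$ is differentiable. Taking limits and convex combinations gives $\hat Y_n(x)=\ip{\nu}{X(x)}$ for all $x\in O$ and $\nu\in\partial\phi_n(x)$. So Assumption \ref{a:fields} holds with $Y_n=\hat Y_n+\ip{\nabla g_n-v_n}{X}$.

\smallskip\noindent 4. (\emph{Regularity and isolation}) Suppose $e\in\calT$ and $Be=0$, and let $\zeta=e-\lambda He$. The formula for $B$ gives $P\zeta=A^+e$, so $A\zeta=e$. Then
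\[
DV(z)\zeta=\lambda^{-1}(\zeta-e)+He=0 .
\]
Since $z\notin Z'$, we get $\zeta=0$ and $e=0$. Thus $x^*$ is regular.

Other critical points near $x^*$ would give other solutions of $V=v$ near $z$, which the inverse function theorem excludes. The statement about local minimizers follows from Lemma \ref{lem:prox}. \qed

\subsection{Proof of Theorem \ref{thm:global}}

We use the clock of \eqref{eq:flow}.

(i) The balls $\calN$ of Theorem \ref{thm:main} cover the set of points $\tilde x$ for which $x^*$ is critical with $q\ge1$. Choose a countable subcover. A solution that converges to one of these points eventually stays in a ball of the subcover. So at some integer time $k$ it lies on the corresponding null set $\calS_k$. The map from the state at time $t_0$ to the state at time $k$ is a $C^1$ diffeomorphism between open sets. The initial states in question therefore lie in a countable union of null sets.

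(ii) Local weak convexity makes the trajectory a well-defined measurable function of $(\omega_k)$. We first show that every bounded trajectory converges to some $\tilde x$ with $x^*$ critical for $f^v$.

Between displacements, \eqref{eq:consensus} holds. Integrating it over a unit interval gives
\[
\|Q\vx(t+1)\|\le Ce^{-c\gamma_t}+C/\gamma_t+C\sum_{t<t_k\le t+1}\delta_k .
\]
By \eqref{eq:doubling} and $\sum_k\gamma_{t_k}\delta_k<\infty$, we obtain $\|Q\vx(t)\|\le C/\gamma_t$. Consequently $F_{\gamma_t}(\vx(t))$ is bounded, and its jump at $t_k$ is at most $C\delta_k$. Also $\int\vx^\top Q\vx\,|d\gamma|\le C\Var(1/\gamma)<\infty$. Summing \eqref{eq:energy} between displacements gives $\int\|\dot\vx\|^2<\infty$, where $\dot\vx$ is the velocity between displacements.

Suppose $\vx(s_j)\to\bar x$ with $s_j\to\infty$. Then $\bar x=(x^*,\dots,x^*)$ for some $x^*$. The trajectory tends to $\bar x$ uniformly on $[s_j,s_j+1]$, and these intervals contain times at which \eqref{eq:flow} holds and $\dot\vx\to0$. Summing \eqref{eq:flow} over agents cancels the consensus term. Since the subdifferentials are locally bounded and have closed graphs, we get $0\in\sum_n\partial f_n^v(x^*)=\partial f^v(x^*)$. The set of cluster points is connected, because the jumps tend to zero. Critical points are isolated, so the trajectory converges.

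There are countably many critical points, so it remains to exclude a given one with $q\ge1$. Take $\calN$ and $T$ from Theorem \ref{thm:main} with $\e<N^{-1/2}$. Fix $k$ with $t_k\ge T$, and condition on all $\omega_j$ with $j\ne k$. This fixes the state just before $t_k$. The later displacements occur at integer times after $t_k$, so they only add bounded constants to the maps $R_j$. Steps 1 and 2 of the proof of Theorem \ref{thm:main} apply unchanged. Hence the trajectory can stay in $\calN$ from time $t_k$ on only if its state just after $t_k$ lies on a fixed $\e$-Lipschitz graph over $E^s$.

Choose $0\ne(w,\dots,w)\in E^u$, and put $\hat w=(w,0,\dots,0)$. Then $\|P_u\hat w\|\ge N^{-1/2}\|\hat w\|>\e\|P_s\hat w\|$. So every line parallel to $\hat w$ meets the graph at most once. By Fubini's theorem, the values of $\omega_k$ that put the state on the graph form a null subset of $\R^d$. Thus the probability of staying in $\calN$ from time $t_k$ on is zero. Taking the union over $k$ shows that, almost surely, the limit of a bounded trajectory has index $0$. By Theorem \ref{thm:generic}, it is a strict local minimizer. \qed

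\section{Conclusions}\label{sec:concl}

The stable-manifold theorem for DGF does not require differentiability at the saddle point. The proximal map supplies a generalized Hessian, and Lipschitz vector fields along the kinks transfer this linearization to the flow. Both are available at every critical point of a generic weakly convex subanalytic problem.

Two questions remain open. We do not know whether Assumption \ref{a:BV} can be dropped at nonsmooth saddle points. We also do not know whether, for almost every $v$, random initialization can replace the displacements in Theorem \ref{thm:global}(ii). Example \ref{ex:far} shows that it cannot do so for every $v$.

\appendix

\begin{lemma}\label{lem:limit}
Let $(z,\gamma)\mapsto J_\gamma(z)\in\R^M$ be definable on $\R^M\times(1,\infty)$ and $2$-Lipschitz in $z$. For every $z$ outside a closed null set, there is a matrix $A$ such that
\[
J_\gamma(z'')-J_\gamma(z')=A(z''-z')+o(\|z''-z'\|)\qquad\text{as }\gamma\to\infty,\ z',z''\to z .
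\]
\end{lemma}

\begin{proof}
Put $\hat J(z,\theta)=J_{1/\theta}(z)$ for $0<\theta<1$. This map is $C^1$ outside a relatively closed definable set $S$ of dimension at most $M$. The set $Z_1=\{z:(z,0)\in\overline S\}$ has dimension less than $M$, since $Z_1\times\{0\}\subset\overline S\setminus S$.

The graph $W$ of $D_z\hat J$ over the complement of $S$ has dimension $M+1$, so $\dim(\overline W\setminus W)\le M$. The fiber of $\overline W\setminus W$ over $(z,0)$ is the set $K_z$ of cluster values of $D_z\hat J$ at $(z,0)$. Hence the definable set $Z_2=\{z:K_z\text{ is infinite}\}$ has dimension less than $M$.

The closure of $Z_1\cup Z_2$ is null. Take $z$ outside it. For small $\delta$, the derivative $D_z\hat J$ is continuous and bounded on the connected set $(z+\mathbb B_\delta)\times(0,\delta)$. So $K_z$ is a decreasing intersection of nonempty compact connected sets, and is itself nonempty and connected. Being finite, it consists of one matrix $A$. Thus $D_z\hat J\to A$ at $(z,0)$, and integration along the segment $[z',z'']$ proves the lemma.
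\end{proof}

\end{document}
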